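\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sY}{\mathscr{Y}}
\begin{document}
\title{Local SGD Provably Drifts Toward Flat Regions:\\ Tight Rates under a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The success of Local SGD is commonly explained by the objective being close to quadratic, as measured by the Lipschitz constant $Q$ of its Hessian. After $R$ rounds on a convex objective, the $Q$-dependent term in the known upper bound decays as $R^{-2/3}$, while the one in the known lower bound decays as $R^{-2}$. We close this gap by determining the worst-case error of Local SGD up to absolute constants. The upper bound is tight. The obstruction is the implicit regularizer that \citet{damian} identified for label noise SGD, which pushes the iterates along a convex valley and away from the minimizer. We also determine the error with outer learning rates, step size schedules and communication schedules. For general zero-respecting outer optimizers, including momentum and Adam, we show that the optimal drift term is of order $R^{-4/3}$ in the nearly quadratic regime, and that Nesterov momentum attains it.
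\end{abstract}

\section{Introduction}

A basic question in distributed learning is how much is gained by taking many steps of stochastic gradient descent (SGD) between communications. In Local SGD, also called FedAvg \citep{mcmahan}, each of $M$ machines takes $K$ steps, the iterates are averaged, and this is repeated for $R$ rounds. On quadratics, infrequent communication costs nothing \citep{woodworth20}. On general smooth convex objectives, the worst-case rate is no better than that of the better of minibatch SGD and SGD on a single machine \citep{glasgow}. The usual way to bridge these cases is to assume that the Hessian is $Q$-Lipschitz.

\citet{yuan} and \citet{glasgow} analyzed Local SGD under this assumption. With smoothness $H$, noise level $\sigma$ and initial distance $B$, the resulting bound is
\begin{align}
O\left(\frac{HB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{Q^{1/3}\sigma^{2/3}B^{5/3}}{K^{1/3}R^{2/3}}\right).\label{eq:known}
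\end{align}
The matching lower bound that \citet{glasgow} proved for smooth objectives uses a discontinuous Hessian, so it does not apply for any finite $Q$. To our knowledge, the best lower bound involving $Q$ is still the algorithm-independent one of \citet{woodworth21}, whose $Q$-dependent term is $\sqrt{Q\sigma}B^2K^{-1/4}R^{-2}$ up to logarithms. More recent lower bounds for Local SGD \citep{patel} address heterogeneity between machines. It has therefore remained open whether the last term of \eqref{eq:known} is a property of the algorithm or of its analysis.

In practice the server also applies an outer learning rate or an outer optimizer to the averaged update \citep{reddi,diloco}. \citet{glasgow} left open whether an outer learning rate can beat the better of Local SGD and minibatch SGD. \citet{khaled} proved upper bounds for outer learning rates and outer momentum on smooth objectives.

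We prove that the last term of \eqref{eq:known} is tight. The idea comes from the study of implicit regularization. Building on \citet{blanc}, \citet{damian} showed that fast fluctuations across a valley of minimizers act through the third derivative of the loss and produce a slow drift toward the flatter part of the valley. They studied this drift as a source of generalization. We construct a convex valley in which it has the largest size that $Q$ allows, keeps that size over the whole distance $B$, and points away from the minimizer. All machines drift in the same direction, so averaging does not help.

The same mechanism limits what the server can do. Outer learning rates give nothing beyond the better of Local SGD and minibatch SGD. General outer optimizers can replace $R$ by $R^2$ in the last term of \eqref{eq:known}, and for nearly quadratic objectives they can do no more.

Section~\ref{sec:setup} states the main result and Section~\ref{sec:sketch} gives the argument. Section~\ref{sec:ext} contains the extensions and Section~\ref{sec:disc} their consequences. The appendix completes all proofs.

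\section{Problem Setup and Main Result}\label{sec:setup}

\subsection{Notation}

A \emph{problem} consists of an objective $F:\R^d\to\R$, in any dimension $d$, and a stochastic gradient oracle shared by all machines.

\begin{assumption}[Smoothness]\label{asm:smooth}
$F$ is convex, $\|\nabla^2F\|\le H$, $\nabla^2F$ is $Q$-Lipschitz in operator norm, and $F$ has a minimizer $\theta^*$ with $\|\theta^*\|\le B$.
\end{assumption}

\begin{assumption}[Noise]\label{asm:noise}
A query at $\theta$ returns $\nabla F(\theta)+\zeta$, where $\zeta$ is drawn afresh from a law that depends only on $\theta$, with $\E\zeta=0$ and $\E\|\zeta\|^4\le\sigma^4$.
\end{assumption}

\textbf{Algorithm 1 (Local SGD).} Set $\theta_1=0$. For $r=1,\ldots,R$:
\begin{enumerate}
\item Each machine $m$ sets $\theta^m_{r,0}=\theta_r$ and, for $k=0,\ldots,K-1$, computes
\[\theta^m_{r,k+1}=\theta^m_{r,k}-\eta\left(\nabla F(\theta^m_{r,k})+\zeta^m_{r,k}\right).\]
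\item With $\bar\theta_{r,k}=\frac1M\sum_m\theta^m_{r,k}$, the server sets $\theta_{r+1}=\theta_r+\gamma(\bar\theta_{r,K}-\theta_r)$.
\end{enumerate}
The output $\hat\theta$ is a convex combination, with deterministic weights, of the points $\bar\theta_{r,k}$ and $\theta_{R+1}$. This covers the last iterate and all the usual averages. Until Section~\ref{sec:ext} the outer learning rate is $\gamma=1$.

\begin{assumption}[Learning Rate]\label{asm:eta}
Every inner step size lies in $[0,2/H]$.
\end{assumption}

We write $\Delta(\theta)=F(\theta)-F(\theta^*)$. The \emph{worst-case error} of a class of methods is the infimum over the class of the supremum over problems of $\E\Delta(\hat\theta)$. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide absolute constants only, and $c>0$ is a sufficiently small absolute constant. We abbreviate
\begin{align*}
\tau=\eta K,&& s=\frac{\sigma}{\sqrt K},&& \sS=\min\left\{\frac{\sigma B}{\sqrt{MKR}},HB^2\right\},&& \sD(N)=\frac{(Qs^2B^5)^{1/3}}{N^{2/3}}.
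\end{align*}
Thus $\sS$ is the statistical error and $\sD(R)$ is the last term of \eqref{eq:known}.

\subsection{The Implicit Regularizer along a Valley}\label{sec:valley}

This subsection is heuristic and is not used in the proofs. Consider a valley $\frac12a(x)y^2$ with noise in the $y$ direction. If $y$ fluctuates with variance $V$, then $x$ feels the mean force $-\frac12Va'(x)$. As in \citet{damian}, this is the force of a regularizer proportional to the sharpness $a(x)$.

When $a\lesssim1/\tau$, the variance built up in one round is $V\approx\tau^2s^2$. If $|a'|\approx Q$ over a distance $B$, the regularizer varies by $Q\tau^2s^2B$. Balancing this against the optimization error $B^2/(\tau R)$ gives $\sD(R)$.

To realize this calculation, the objective must be jointly convex, have globally bounded derivatives, and have a floor flat enough that so weak a force moves the iterate far. A tilted cone has all three properties:
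\[
\sqrt{(\Lambda+x)^2+y^2}-(\Lambda+x)\approx\frac{y^2}{2(\Lambda+x)}\qquad\text{for }x\ge0,\ |y|\ll\Lambda .
\]

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For all $H,Q,B,\sigma>0$, $M,R\ge1$ and $K\ge2$, the worst-case error of Algorithm~1 with $\gamma=1$, optimized over $\eta$ and the output weights, is
\begin{align*}
\asymp\ \frac{HB^2}{KR}+\sS+\min\left\{HB^2,\ \frac{\sigma B}{\sqrt{KR}},\ \frac{\left(\min\{H,QB\}\,\sigma^2B^4\right)^{1/3}}{K^{1/3}R^{2/3}}\right\}.
\end{align*}
The lower bound given by the last term holds on a single problem in $\R^3$ with additive Gaussian noise, simultaneously for every $M$, every $\eta$ and all output weights.
\end{theorem}

A Lipschitz Hessian therefore has exactly one effect on the rate: it replaces $H$ by $\min\{H,QB\}$ in the drift term.

\section{Proof Sketch}\label{sec:sketch}

The upper bound is essentially known and is proved in Appendix~\ref{app:upper}. The first two terms of the lower bound come from quadratics. For the third, Section~\ref{sec:local} bounds the drift in one step and Section~\ref{sec:global} accumulates it over the run.

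\subsection{Local Drift}\label{sec:local}

Fix a target error
\begin{align}
\epsilon\le c\min\left\{HB^2,\ \frac{sB}{\sqrt R},\ \frac{(\min\{H,QB\}s^2B^4)^{1/3}}{R^{2/3}}\right\}.\label{eq:eps}
\end{align}
Let $\psi:\R^2\to\R$ be smooth and convex, with $\psi(z)\ge\|z\|$ everywhere and equality for $\|z\|\ge1/2$. For example, mollify $t\mapsto\max\{t,1/4\}$ and evaluate at $t=\|z\|$. Let $C_0\ge160$ bound $\|\nabla^2\psi\|$ and $\|\nabla^3\psi\|$. Define
\begin{gather*}
\mu=\frac{\epsilon}{B^2},\qquad \kappa=\min\left\{10\mu R,\frac{H}{2C_0}\right\},\qquad \Lambda=\max\left\{B,\frac{C_0\kappa}{Q}\right\},\\
\sY=\sqrt{\frac{10\mu B\Lambda}{\kappa}},\qquad \sT=\frac1{800\mu R}.
\end{gather*}
Since $\mu\le cH$, we have $\kappa\ge10\mu$ and $2\eta\mu\le1$. For $\theta=(x,y,w)$ let
\begin{align}
F(\theta)=\kappa\Lambda^2\left[\psi\left(1+\frac x\Lambda,\frac y\Lambda\right)-1-\frac x\Lambda\right]+\frac\mu2x^2+\mu(w-B)^2.\label{eq:cone}
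\end{align}
The oracle adds $\mathcal N(0,\sigma^2/4)$ noise to the $y$ coordinate only. The minimizer is $(0,0,B)$, so $x$ starts at its optimal value and $w$ must travel a distance $B$. We will show that $w$ cannot do so without $x$ drifting by a comparable amount.

\begin{proposition}\label{prop:cone}
The function \eqref{eq:cone} satisfies Assumption~\ref{asm:smooth} and $\Delta(\theta)\ge\frac{\mu}{33}(B-w+4x)^2$. We have $\sY\le s\sT/16$. Whenever $x\ge0$, $\partial_yF=hy$ for some $h=h(\theta)\in[0,\kappa]$, and
\begin{align*}
-\partial_xF(\theta)\ \ge\ \mu B\,\one\{|y|\ge\sY\}-2\mu x .
\end{align*}
\end{proposition}

In particular, local steps and averaging preserve $x\ge0$. Next we identify steps at which $|y|\ge\sY$ is likely. For later use we allow deterministic step sizes $\eta_i$ that vary within a round, and we suppress the indices $r$ and $m$.

\begin{definition}
Step $k$ is \emph{hot} if there is an earlier step $j$ in the same round such that $\sum_{j\le i<k}\eta_i\le\frac1{20\kappa}$, and some set of at most $K$ of the steps $j,\ldots,k-1$ has total step size at least $\sT$. Any step may be designated \emph{cold}, and every step that is not hot must be.
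\end{definition}

\begin{lemma}\label{lem:hot}
If a round starts with $x\ge0$ and step $k$ is hot, then $\Pr[|y_k|\ge\sY]\ge1/2$.
\end{lemma}

The proofs of Proposition~\ref{prop:cone} and Lemma~\ref{lem:hot} are in Appendix~\ref{app:missing}.

\paragraph{Comparison with \citet{glasgow}.}
That work proves sharp bounds on the bias of a single SGD run and remarks on its resemblance to the effect in \citep{blanc,damian}. Like it, we follow \citet{woodworth20} in using a slow coordinate $w$ to penalize small step sizes. The arguments differ in three ways.
\begin{itemize}
\item Their lower bound under a Lipschitz Hessian concerns the bias of one run with $\eta\le1/(2HK)$. A lower bound on the final error also needs the bias to persist over a distance $B$.
\item Their bias arises along the direction that fluctuates. We separate the two directions, so the third derivative $\partial_x\partial_y^2F$ can be large while the curvature along the floor of the valley is only $\mu$.
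\item We control every iterate, so our lower bound covers the averaged outputs used in the upper bounds. The lower bounds of \citep{glasgow,patel} are stated for the last iterate.
\end{itemize}

\subsection{Global Accumulation}\label{sec:global}

Define the \emph{lag} $q_k=\E[w_k-4x_k]/B$. It starts at zero and is the same on all machines, so averaging does not change it.

\begin{lemma}\label{lem:lag}
In a round that starts with $x\ge0$,
\begin{align}
q_{k+1}\le(1-2\eta_k\mu)q_k+2\eta_k\mu\,\one\{k\text{ is cold}\}.\label{eq:lag}
\end{align}
If every iterate has lag at most $3/4$, then $\E\Delta(\hat\theta)\ge\epsilon/528$ for all output weights.
\end{lemma}
\begin{proof}
We have $w_{k+1}=(1-2\eta_k\mu)w_k+2\eta_k\mu B$. By Proposition~\ref{prop:cone} and Lemma~\ref{lem:hot},
\[4\E x_{k+1}\ge(1-2\eta_k\mu)\,4\E x_k+2\eta_k\mu B\,\one\{k\text{ is not cold}\}.\]
Subtracting gives \eqref{eq:lag}. If all lags are at most $3/4$, then $\E[B-\hat w+4\hat x]\ge B/4$. Proposition~\ref{prop:cone} and Jensen's inequality give the second claim.
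\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Appendix~\ref{app:upper} gives the upper bound. Lemma~\ref{lem:slow} with $\mu=H/(4KR)$ and Lemma~\ref{lem:stat} give the first two terms of the lower bound. For the third, take equality in \eqref{eq:eps}. We show that the lag never exceeds $3/4$.

If $2\mu\tau R\le3/4$, this follows from \eqref{eq:lag} with every step cold. Otherwise let
\[n=\min\left\{\lfloor K/2\rfloor,\ \lfloor1/(20\kappa\eta)\rfloor\right\}.\]
Then $n\ge1$ because $K\ge2$ and $20\kappa\eta\le20/C_0$. Also $n\eta\ge\min\{\tau/3,1/(40\kappa)\}\ge\sT$. Hence each round consists of $n$ cold steps followed by at least $n$ hot ones.

Let $\beta=(1-2\eta\mu)^n\ge1-\mu/(10\kappa)\ge1/2$. If a round starts with lag at most $\beta/(1+\beta)$, then during the cold steps the lag is at most
\[\frac{\beta^2}{1+\beta}+1-\beta=\frac1{1+\beta}\le\frac23 .\]
The hot steps reduce this bound to at most $\beta/(1+\beta)$. Induction over rounds completes the proof.
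\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Outer Learning Rates and Schedules}

We enlarge the class of methods to contain both of the following.
\begin{enumerate}
\item[(i)] \emph{Constant pairs} $(\eta,\gamma)$ with $0\le\gamma\le\max\{8,4/(\tau H)\}$. This includes every pair that does not diverge on noiseless $H$-smooth quadratics (Appendix~\ref{app:rates}).
\item[(ii)] \emph{Deterministic schedules.} The $KR$ local steps are divided arbitrarily into $R$ nonempty rounds, and each step has its own step size. A round with total step size $\tau_r$ uses an outer rate $0\le\gamma_r\le\max\{1,4/(\tau_rH)\}$.
\end{enumerate}

\begin{theorem}\label{thm:rates}
For all $H,Q,B,\sigma>0$ and $M,K,R\ge1$, the worst-case error of this class is
\begin{align*}
\asymp\ \frac{HB^2}{KR}+\sS+\min\left\{\frac{HB^2}{R},\ \frac{\sigma B}{\sqrt{KR}},\ \sD(R)\right\}.
\end{align*}
\end{theorem}

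This is the smaller of the rates of plain Local SGD and minibatch SGD, so the question of \citet{glasgow} has a negative answer for homogeneous convex problems. Within this class, step size decay and nonuniform communication improve the worst case by at most a constant factor.

\subsection{General Outer Optimizers}

Now let the machines use a constant step size $\eta$, and let the server observe the \emph{pseudo-gradient} $g_r$, the average of all $MK$ stochastic gradients in round $r$. For $\eta>0$ it equals $(\theta_r-\bar\theta_{r,K})/\tau$, and for $\eta=0$ it is a minibatch gradient. The server may choose $\theta_r$ by any \emph{zero-respecting} rule: $\theta_r$ vanishes in each coordinate in which $g_1,\ldots,g_{r-1}$ all vanish. This includes heavy ball and Nesterov momentum, Adam, and adaptive outer learning rates. The output is a convex combination of $\bar\theta_{R,0},\ldots,\bar\theta_{R,K}$. A point computed by the server after the last round is covered by adding one round.

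\begin{theorem}\label{thm:outer}
The worst-case error $\mathcal E$ of this class satisfies
\begin{align*}
\mathcal E&\lesssim\frac{HB^2}{KR^2}+\sS+\min\left\{\frac{HB^2}{R^2},\ \sD(R^2)\right\},\\
\mathcal E&\gtrsim\frac{HB^2}{KR^2}+\sS+\min\left\{\frac{HB^2}{R^2},\ \sD(R^2),\ \frac{\sigma B}{\sqrt K\,R}\right\},
\end{align*}
where $\sD(R^2)=Q^{1/3}\sigma^{2/3}B^{5/3}K^{-1/3}R^{-4/3}$. The upper bound is attained by Nesterov momentum. The bounds match whenever $\min\{H,QB\}\,B\le\sigma R/\sqrt K$.
\end{theorem}

The upper bound improves the guarantee of FedAc \citep{yuan} by removing its logarithms and its additional term $(H\sigma^2B^4/(MKR^3))^{1/3}$.

For the lower bound we use a second observation of \citet{damian}. In their cycling example, noise that depends on the position steers the implicit regularizer. We steer it so that it cancels the true gradient along the valley exactly.

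\begin{lemma}\label{lem:hide}
Let $N\ge1$, let $\epsilon\le c\min\{HB^2/N,\ sB/\sqrt N,\ \sD(N)\}$, and put $\mu=\epsilon/B^2$. Suppose that $\tau\ge1/(\mu N)$. Then there is a $\mu$-strongly convex problem in the variables $(x,y)\in\R\times\R^2$, with $\Delta(0)=\epsilon/2$, for which the following holds surely. If a round starts with $x=0$ and any $y$, then every machine ends the round with $x=0$, and every local iterate has $|x|\le B/2$. Moreover $\Delta(x,y)\ge\epsilon/8$ whenever $|x|\le B/2$.
\end{lemma}

The minimizer of this problem is $(B,0)$, but the $x$ coordinate of every pseudo-gradient is zero, so the server never moves toward it. Lemma~\ref{lem:hide} and Theorem~\ref{thm:outer} are proved in Appendix~\ref{app:outer}.

\subsection{Stationary Points}

For nonconvex objectives with a Lipschitz Hessian, \citet{glasgow} obtain a drift term of order $R^{-4/5}$ in the squared gradient norm. This exponent already occurs for convex objectives.

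\begin{corollary}\label{cor:stat}
Let $\Delta_0>0$. For every constant pair of type (i) there is a convex problem with parameters $H,Q,\sigma$ and $\Delta(0)\le\Delta_0$ on which every iterate and every output satisfies
\begin{align*}
\|\nabla F\|^2\gtrsim\min\left\{\frac{H\Delta_0}{R},\ \frac{\sigma^2}{K},\ \frac{(Q\sigma^2\Delta_0^2)^{2/5}}{K^{2/5}R^{4/5}}\right\}.
\end{align*}
\end{corollary}

\section{Discussion}\label{sec:disc}

\subsection{When Local Steps Save Communication}

Fix the number $T=KR$ of steps per machine and ask for the error $O(\sigma B/\sqrt{MT})$ of a linear speedup. Suppose that this target is much smaller than $HB^2$ and that $M$ exceeds a large constant. Theorem~\ref{thm:rates} then requires
\begin{align*}
R\ \gtrsim\ \frac{B\sqrt{MT}}{\sigma}\,\min\{H,\ MQB\}.
\end{align*}
The first entry of the minimum is the cost of minibatch SGD. In the worst case, local steps can therefore save more than a constant factor only if $QB\ll H/M$. The Hessian must vary by less than a $1/M$ fraction of $H$ over the distance to the minimizer.

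\subsection{Higher Derivatives}

The hard objective \eqref{eq:cone} is infinitely differentiable. For each $p\ge3$ it satisfies $\|\nabla^pF\|\le C_p\kappa\Lambda^{2-p}\le C_pQB^{3-p}$, where $C_p$ depends only on $p$. Bounding finitely many further derivatives at their natural scale therefore changes only the constants in Theorem~\ref{thm:main}. An explanation of faster convergence must use other information, such as the absence of long valleys of varying sharpness.

\appendix

\section{Limitations}

Theorems~\ref{thm:main} and~\ref{thm:rates} are tight for all parameter values, but they concern the stated classes of methods. They do not cover inner step sizes that exceed $2/H$ or depend on the observed gradients, nor time-varying outer rates beyond the range in (ii).

Theorem~\ref{thm:outer} leaves a gap when $\min\{H,QB\}B>\sigma R/\sqrt K$, and we do not determine the rate there. Its lower bound needs a constant inner step size and a zero-respecting server. It also uses position-dependent noise chosen with knowledge of $\eta$, as does the lower bound for pairs of type (i). The lower bounds for Theorem~\ref{thm:main} and for schedules of type (ii) use only additive Gaussian noise.

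\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
The bracket in \eqref{eq:cone} is convex, nonnegative, and zero at $x=y=0$. So $F$ is convex, with minimum $0$ at $(0,0,B)$. We have $\|\nabla^2F\|\le C_0\kappa+2\mu\le H$ and $\|\nabla^3F\|\le C_0\kappa/\Lambda\le Q$. By Cauchy--Schwarz, $(B-w+4x)^2\le33[(B-w)^2+x^2/2]$, which gives the bound on $\Delta$.

From the definitions, $\sY^2=\max\{B^2/R,\ 20C_0\mu B^2/H,\ 10C_0\mu B/Q\}$. Hence by \eqref{eq:eps},
\[
\frac{\sY^2}{s^2\sT^2}\lesssim\max\left\{\frac{\epsilon^2R}{s^2B^2},\ \frac{\epsilon^3R^2}{Hs^2B^4},\ \frac{\epsilon^3R^2}{Qs^2B^5}\right\}\le c^2 ,
\]
so $\sY\le s\sT/16$ for small $c$.

For $x\ge0$ put $D=\sqrt{(\Lambda+x)^2+y^2}\ge\Lambda$. Then $\partial_yF=(\kappa\Lambda/D)y$ and $-\partial_xF=\phi-\mu x$, where
\[
\phi=\kappa\Lambda\left(1-\frac{\Lambda+x}{D}\right)=\frac{\kappa\Lambda y^2}{D(D+\Lambda+x)} .
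\]
The function $\phi$ is nonnegative and increases with $|y|$. Since $\kappa\ge10\mu$ and $\Lambda\ge B$, we have $\sY\le\Lambda$. If $x\le\Lambda$ and $|y|=\sY$, then $D(D+\Lambda+x)\le\sqrt5(\sqrt5+2)\Lambda^2\le10\Lambda^2$, so $\phi\ge\kappa\sY^2/(10\Lambda)=\mu B$. If $x>\Lambda$, then $\mu B-\mu x<0$. In all cases $\phi\ge\mu B\,\one\{|y|\ge\sY\}-\mu x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hot}]
For $j\le l\le k$ let $S_l=\sum_{l\le i<k}\eta_i\zeta_i$, and let $S^*=\max_l|S_l|$. The variable $S_j$ is Gaussian and independent of $y_j$. By Cauchy--Schwarz, its variance satisfies
\[V=\frac{\sigma^2}4\sum_{j\le i<k}\eta_i^2\ge\frac{\sigma^2\sT^2}{4K}\ge64\sY^2 .\]
Unrolling the update gives $y_l=y_k+S_l+\sum_{l\le i<k}\eta_ih_iy_i$ with $h_i\in[0,\kappa]$. Therefore $Y=\max_l|y_l|$ satisfies $Y\le|y_k|+S^*+Y/20$, and
\[
|y_j-S_j|\le|y_k|+\frac Y{20}\le|y_k|+\frac{|y_k|+S^*}{19}.
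\]
If $|y_k|<\sY\le\sqrt V/8$ and $S^*\le2\sqrt V$, the right side is at most $\sqrt V/4$. Kolmogorov's inequality gives $\Pr[S^*>2\sqrt V]\le1/4$. The density of $S_j$ is at most $(2\pi V)^{-1/2}$, so $\Pr[|y_j-S_j|\le\sqrt V/4]\le1/4$. Hence $\Pr[|y_k|<\sY]\le1/2$.
\end{proof}

The next two lemmas are standard.

\begin{lemma}\label{lem:slow}
Let $F(w)=\frac\mu2(w-B)^2$ with $\mu\le H$ and no noise. If $\mu\sum_r\max\{1,\gamma_r\}\tau_r\le1/2$, then all iterates of Algorithm~1 lie in $[0,B/2]$. In particular $\Delta(\hat\theta)\ge\mu B^2/8$.
\end{lemma}
\begin{proof}
While $w\in[0,B]$, a local step increases $w$ by an amount in $[0,\eta_k\mu B]$. So round $r$ increases the server's iterate by an amount in $[0,\gamma_r\tau_r\mu B]$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:stat}
Any method that makes $MKR$ oracle queries has worst-case error $\gtrsim\sS$.
\end{lemma}
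\begin{proof}
Take $F_\pm=\frac\mu2(w\mp B)^2$ with $\mu=\min\{H,\sigma/(4B\sqrt{MKR})\}$ and noise $\mathcal N(0,\sigma^2/4)$. The Kullback--Leibler divergence between the two transcripts is at most $8MKR\mu^2B^2/\sigma^2\le1/2$. By Pinsker's inequality, on one of the two problems the output fails to have the sign of the minimizer with probability at least $1/4$. The expected error there is at least $\mu B^2/8$.
\end{proof}

\section{Upper Bounds}\label{app:upper}

In this section $\eta\le1/(4H)$ and $b=2Q\tau^2s^2$. Let $\Phi_k(\theta)$ denote $k$ steps of noiseless gradient descent from $\theta$. The first lemma is a local coupling in the style of \citep{damian}. A bias bound of this order appears in \citep{glasgow}.

\begin{lemma}\label{lem:couple}
Let a machine start a round at $\theta$ and put $\delta_k=\theta_k-\Phi_k(\theta)$. Conditionally on $\theta$,
\[
\E\|\delta_k\|^2\le k\eta^2\sigma^2,\qquad(\E\|\delta_k\|^4)^{1/2}\le4k\eta^2\sigma^2,\qquad\|\E\delta_K\|\le\tau b .
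\]
\end{lemma}
\begin{proof}
A gradient step is nonexpansive, so $\delta_{k+1}=a-\eta\zeta_k$, where $a$ is determined by the past and $\|a\|\le\|\delta_k\|$. This gives the first bound. With $t=\eta\sigma$, the conditional fourth moment of $\delta_{k+1}$ is at most
\[\|a\|^4+6\|a\|^2t^2+4\|a\|t^3+t^4\le(\|a\|^2+4t^2)^2 ,\]
and Minkowski's inequality gives the second. Finally,
\[\delta_{k+1}=(I-\eta\nabla^2F(\Phi_k))\delta_k-\eta\zeta_k+\xi_k,\qquad\|\xi_k\|\le\tfrac12\eta Q\|\delta_k\|^2 .\]
The matrix is deterministic and has norm at most one. Taking expectations and summing gives the third bound.
\end{proof}

\begin{lemma}\label{lem:avg}
Run Algorithm~1 with $\gamma=1$ from a point $\theta$ for $n$ local steps in total. Let $\tilde\theta$ be the mean of the $n$ machine averages at which these steps start. For every $u\in\R^d$,
\[
\E\Delta(\tilde\theta)\lesssim\Delta(u)+\frac{\|\theta-u\|^2}{n\eta}+\frac{\tau s^2}{M}+n\eta b^2 .
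\]
\end{lemma}
\begin{proof}
Number the steps consecutively and write $\bar\theta_{k+1}=\bar\theta_k-\eta(\nabla F(\bar\theta_k)+e_k+\bar\zeta_k)$, where $\bar\zeta_k$ is the averaged noise. Expanding each $\nabla F(\theta_k^m)$ at $\bar\theta_k$, the linear terms cancel, so
\[\|e_k\|\le\frac Q{2M}\sum_m\|\theta^m_k-\bar\theta_k\|^2\le\frac Q{2M}\sum_m\|\delta^m_k\|^2 .\]
Lemma~\ref{lem:couple} gives $\E\|e_k\|^2\le b^2$. Let $D_k=\E\|\bar\theta_k-u\|^2$. We use convexity, $\|\nabla F\|^2\le2H\Delta$, and $2\eta\|e_k\|\|\bar\theta_k-u\|\le\|\bar\theta_k-u\|^2/n+n\eta^2\|e_k\|^2$ to obtain
\[
D_{k+1}\le\left(1+\tfrac1n\right)D_k-\eta\E\Delta(\bar\theta_k)+2\eta\Delta(u)+3n\eta^2b^2+\frac{\eta^2\sigma^2}M .
\]
Sum with weights $(1+1/n)^{-k-1}\in[1/e,1]$, note that $\eta\sigma^2=\tau s^2$, and apply Jensen's inequality.
\end{proof}

\paragraph{Upper bounds in Theorems~\ref{thm:main} and~\ref{thm:rates}.}
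Apply Lemma~\ref{lem:avg} with $u=\theta^*$, $n=KR$ and
\[\tau=\min\left\{\frac K{4H},\ \frac{B\sqrt M}{s\sqrt R},\ \left(\frac B{Qs^2R}\right)^{1/3}\right\}.\]
The error is $O(B^2/(\tau R))$, which is \eqref{eq:known}.

Next, the same recursion holds for each single machine with $e_k=0$ and with $\sigma^2$ in place of $\sigma^2/M$. Averaging does not increase $\frac1M\sum_m\|\theta^m-\theta^*\|^2$. So the error is also $O(B^2/(\tau R)+\tau s^2)$, which after tuning is $O(HB^2/(KR)+\sigma B/\sqrt{KR})$.

For the remaining cases we use \citet[Theorem~1]{khaled}. It states that if $\eta H(1+(\gamma-1)_+K)\le1/4$, then the uniform average of the iterates has error
\[O\left(\frac{B^2}{\gamma\tau R}+\frac{\max\{\gamma,1\}\tau s^2}{M}+H\tau^2s^2\right).\]
Tuning $\tau$ with $\gamma=1$ gives \eqref{eq:known} with $QB$ replaced by $H$. Letting $\eta\to0$ with $\gamma\tau=\min\{1/(8H),B\sqrt M/(s\sqrt R)\}$ gives $O(HB^2/R+\sigma B/\sqrt{MKR})$. Finally, the output $0$ has error at most $HB^2/2$. The smallest applicable bound gives each theorem.

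\paragraph{Upper bound in Theorem~\ref{thm:outer}.}
For $R=1$ the bounds above suffice, so let $R\ge2$. With $\eta=0$ the server can run $R-1$ steps of accelerated SGD on gradients of variance $\sigma^2/(MK)$. The error is then $O(HB^2/R^2+\sigma B/\sqrt{MKR})$ \citep[Corollary~1]{lan}. For the other bound take
\[
\tau=\min\left\{\frac K{4H},\ \frac{B\sqrt M}{sR^{3/2}},\ \left(\frac B{Qs^2R^2}\right)^{1/3}\right\},\qquad\alpha_r=\frac{\tau r}8,\qquad A_r=\sum_{j\le r}\alpha_j ,
\]
so that $\alpha_r^2\le\tau A_r/4$. Starting from $u_0=z_0=0$, for $1\le r<R$ let
\[
\theta_r=\frac{A_{r-1}u_{r-1}+\alpha_rz_{r-1}}{A_r},\qquad u_r=\theta_r-\tau g_r,\qquad z_r=z_{r-1}-\alpha_rg_r .
\]
In the last round broadcast $u_{R-1}$ and output the average from Lemma~\ref{lem:avg}.

Put $u_r^*=\Phi_K(\theta_r)$, $v_r=(\theta_r-u_r^*)/\tau$ and $e_r=g_r-v_r$, with $u_0^*=e_0=0$. Then $u_r^*=u_r+\tau e_r$. By Lemma~\ref{lem:couple}, conditionally on the earlier rounds, $\|\E e_r\|\le b$ and $\E\|e_r\|^2\le\nu^2:=b^2+s^2/M$. Our choice of $\tau$ gives $b\le2B/(\tau R^2)$ and $\nu^2\lesssim B^2/(\tau^2R^3)$.

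Gradient descent decreases $F$ and satisfies $2\eta(F(\Phi_{k+1})-F(u))\le\|\Phi_k-u\|^2-\|\Phi_{k+1}-u\|^2$. Summing over $k$ shows that for every $u$,
\[F(u_r^*)\le F(u)+\langle v_r,\theta_r-u\rangle-\tfrac\tau2\|v_r\|^2 .\]
Take $u=u_{r-1}^*$ with weight $A_{r-1}$ and $u=\theta^*$ with weight $\alpha_r$:
\begin{align*}
A_r\Delta(u_r^*)-A_{r-1}\Delta(u_{r-1}^*)
&\le\langle v_r,\alpha_r(z_{r-1}-\theta^*)-\tau A_{r-1}e_{r-1}\rangle-\tfrac{\tau A_r}2\|v_r\|^2\\
&\le\alpha_r\langle v_r,z_{r-1}-\theta^*\rangle-\tfrac{\tau A_r}4\|v_r\|^2+\tau A_r\|e_{r-1}\|^2 .
\end{align*}
We also have
\[\tfrac12\|z_r-\theta^*\|^2\le\tfrac12\|z_{r-1}-\theta^*\|^2-\alpha_r\langle v_r+e_r,z_{r-1}-\theta^*\rangle+\alpha_r^2(\|v_r\|^2+\|e_r\|^2).\]
Hence $P_r=\E[A_r\Delta(u_r^*)+\frac12\|z_r-\theta^*\|^2]$ satisfies
\[
P_r\le P_{r-1}+\alpha_rb\sqrt{2P_{r-1}}+2\tau A_r\nu^2\le\left(1+\tfrac1R\right)P_{r-1}+R\alpha_r^2b^2+2\tau A_r\nu^2 .
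\]
It follows that $P_{R-1}\lesssim B^2+R^4\tau^2b^2+R^3\tau^2\nu^2\lesssim B^2$, so $\E\Delta(u^*_{R-1})\lesssim B^2/(\tau R^2)$. Apply Lemma~\ref{lem:avg} conditionally to the last round, with $n=K$ and $u=u^*_{R-1}$. This gives
\[\E\Delta(\hat\theta)\lesssim\frac{B^2}{\tau R^2}+\tau\nu^2\lesssim\frac{B^2}{\tau R^2}\lesssim\frac{HB^2}{KR^2}+\frac{\sigma B}{\sqrt{MKR}}+\sD(R^2).\]

\section{Extension to Outer Learning Rates and Schedules}\label{app:rates}

We first check the claim about pairs of type (i). On a quadratic of curvature $h=\min\{H,1/(2\tau)\}$, a round multiplies the distance to the minimizer by $|1-\gamma(1-(1-\eta h)^K)|$. Since $1-(1-\eta h)^K\ge\tau h/2$, the method diverges unless $\gamma\le4/(\tau h)=\max\{8,4/(\tau H)\}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}]
For both types, $\sum_r\max\{1,\gamma_r\}\tau_r\le16KR/H$. Lemma~\ref{lem:slow} with $\mu=H/(32KR)$ gives the first term, and Lemma~\ref{lem:stat} gives the second. For the third let
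\[\epsilon=\frac c{16}\min\left\{\frac{HB^2}R,\ \frac{sB}{\sqrt R},\ \sD(R)\right\},\qquad\mu=\frac\epsilon{B^2}.\]

\emph{Type (i).} If $\tau\le1/(16\mu R)$, then $\mu R\max\{1,\gamma\}\tau\le1/2$ and Lemma~\ref{lem:slow} applies. Otherwise Lemma~\ref{lem:hide} applies with $N=16R$, and every round starts with $x=0$. In both cases the error is at least $\epsilon/8$.

\emph{Type (ii).} Condition \eqref{eq:eps} holds because $(Hs^2B^4)^{1/3}R^{-2/3}=(HB^2/R)^{1/3}(sB/\sqrt R)^{2/3}$. We use the problem \eqref{eq:cone}. Here $\kappa=10\mu R$, so $\sT=1/(80\kappa)\ge4/H$.

Split each round into consecutive blocks, closing a block as soon as its total step size reaches $\sT$. Every block has total less than $2\sT$, and every block other than the last of its round has total at least $\sT$. Since $4\sT=1/(20\kappa)$, all steps of a block are hot if the preceding block is in the same round and has at most $K$ steps. There are $KR$ steps in all, so at most $R$ blocks have more than $K$ steps. We may thus designate at most $2R$ blocks as cold.

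Let $\ell_r$ be the total cold step size in round $r$. A round with $\gamma_r>1$ has $\gamma_r\ell_r\le4/H\le\sT$. Therefore $\sum_r\max\{1,\gamma_r\}\ell_r\le5R\sT$.

Let $\omega_r=1-\prod_k(1-2\eta_k\mu)\le\min\{1,2\mu\tau_r\}$, where the product runs over round $r$. Then $\gamma_r\omega_r\le1$. If the round starts at $x^{(r)}\ge0$, every machine ends with $x\ge(1-\omega_r)x^{(r)}$. So $x^{(r+1)}\ge(1-\gamma_r\omega_r)x^{(r)}\ge0$, and \eqref{eq:lag} applies in every round. The lag $q^{(r)}$ of $\theta_r$ therefore satisfies
\[q^{(r+1)}\le(1-\gamma_r\omega_r)q^{(r)}+2\mu\gamma_r\ell_r ,\]
and within round $r$ the lag is at most $\max\{q^{(r)},0\}+2\mu\ell_r$. Every lag is thus at most $10\mu R\sT=1/80$, and Lemma~\ref{lem:lag} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $G^2$ be the stated minimum times a constant that is small relative to $c$, and let $\mu=G^2/\Delta_0$. If $\tau\le1/(16\mu R)$, use Lemma~\ref{lem:slow} with $B=G/\mu$. Then $\Delta(0)=\Delta_0/2$ and all gradients have norm at least $G/2$.

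Otherwise use Lemma~\ref{lem:hide} with $N=1$, curvature $\mu'=16\mu R$, distance $B=G/\mu'$ and $\epsilon=G^2/\mu'\le\Delta_0$. Its conditions on $\epsilon$ read $\mu'\le cH$, $G\le cs$ and $G\mu'^2\le c^3Qs^2$, and these hold by the choice of $G$. Strong convexity gives $\|\nabla F\|^2\ge2\mu'\epsilon/8=G^2/4$.
\end{proof}

\section{Extension to General Outer Optimizers}\label{app:outer}

\subsection{A Valley with a Neutral Region}

The server may broadcast a point with very large $y$, where the cone exerts a force that the noise cannot cancel. We therefore need a valley in which the force along $x$ vanishes when $x=0$ and $y$ is large.

\begin{proposition}\label{prop:psi}
There is an absolute constant $C$ with the following property. For each $L\ge4$ there is a smooth $\Psi:\R\times\R^2\to\R$, depending on $y$ only through $u=\|y\|^2$, such that:
\begin{enumerate}
\item[(a)] $\|\nabla^2\Psi\|\le CL$, $\|\nabla^3\Psi\|\le C$, and $\Psi+CL\|y\|^2$ is convex.
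\item[(b)] $\Psi(x,0)=0$ for $x\le L$.
\item[(c)] For $|x|\le1$, the function $f=1-\partial_x\Psi$ satisfies $|f|\le2$, with $f\ge1/3$ if $u=1/2$ and $f\le-1/3$ if $u=3$. If $x=0$ and $u\ge5$, then $f=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix the following smooth functions, independently of $L$.
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$.
\item $\beta(u)=1-\chi(u-3)$, which is $0$ for $u\le4$ and $1$ for $u\ge5$.
\item $\varphi$ is concave, with $\varphi(u)=u$ for $u\le1$ and $\varphi(u)=2$ for $u\ge3$.
\item $T$ is convex, with $T(t)=1$ for $t\le1$ and $T(t)=t-1$ for $t\ge3$.
\end{itemize}
Writing $T=T(t)$, define
\begin{align*}
g(t,y)&=\chi(-t)\left[T^2\varphi(u/T^2)-\chi(t)\beta(u)\right],\\
G(t,y)&=\chi(t/L)e^{t/L}g(t,y)+64L^2\left(1-\chi(t/L)\right),\qquad\Psi(x,y)=\int_0^xG(t,y)\,dt .
\end{align*}
Since $g(t,0)=0$, property (b) holds. For $|x|\le1$ we have $f=1-e^{x/L}(\varphi(u)-\beta(u))$ with $e^{x/L}\in[3/4,4/3]$, which gives (c).

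\emph{Derivative bounds.} The function $T^2\varphi(\|y\|^2/T^2)$ is smooth and homogeneous of degree two in $(T,y)$ for $T>0$, and equals $2T^2$ when $u\ge3T^2$. Its first derivatives are therefore $O(T)$ and its second derivatives are $O(1)$. We have $|T'|\le1$, and $T''$ and $\chi'(\pm t)$ vanish for $t\ge3$. So $g$, $\nabla g$ and $\nabla^2g$ are $O(T^2)$, $O(T)$ and $O(1)$ respectively.

Now $G=0$ for $t\le-2$ and $G=64L^2$ for $t\ge2L$, and $T\le2L$ in between. Hence $\nabla G=O(L)$, $\nabla^2G=O(1)$ and $\nabla_y^2\Psi=O(L)$. This bounds every second and third derivative of $\Psi$ except $\nabla_y^3\Psi$. For $t\in[-2,3]$ we have $\nabla_y^3G=O(1)$. For $t\ge3$ we have $\nabla_y^3G=O(1/T)$, and this derivative vanishes unless $T\le\|y\|\le\sqrt3\,T$. Integrating in $t$ gives $\nabla_y^3\Psi=O(1)$.

\emph{Convexity.} Because $\varphi$ is concave and $\varphi(0)=0$, the quantity $T^2\varphi(u/T^2)$ is nondecreasing in $T$ and is at least $\min\{u,T^2\}$. It is at least $2$ wherever $\beta\ne0$. Therefore
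\[\partial_tg\ge0,\qquad\tfrac12\chi(-t)\min\{u,T^2\}\le g\le2T^2 .\]
The gradient $\nabla_yg=2y\,\chi(-t)[\varphi'(u/T^2)-\chi(t)\beta'(u)]$ vanishes for $u\ge5T^2$, so $\|\nabla_yg\|^2\lesssim g$. For $t\le2L$ we have $e^{t/L}g\le8e^2L^2\le64L^2$. Thus every term in $\partial_tG$ is nonnegative, and
\[\partial_tG\ge\frac1L\chi(t/L)e^{t/L}g\gtrsim\frac1L\|\nabla_yG\|^2 .\]
For a direction $(\alpha,v)\in\R\times\R^2$, minimizing over $\alpha$ now gives
\[\alpha^2\partial_tG+2\alpha\langle\nabla_yG,v\rangle+v^\top\nabla_y^2\Psi\,v\ge-O(L)\|v\|^2 .\]
The left side is the Hessian form of $\Psi$, so (a) follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

\paragraph{The objective.} Let $b=\mu B$, $a=1000\mu N$, $\rho=s/a$ and $L=\max\{B/\rho,4\}$. Define
\[F(x,y)=\frac\mu2x^2-bx+\frac a2\|y\|^2+b\rho\,\Psi(x/\rho,y/\rho).\]
The hypothesis on $\epsilon$ gives
\begin{align*}
\frac aH=O(c),\qquad\frac{bL}{\rho a}=\max\left\{\frac{1000\epsilon^2N}{s^2B^2},\frac{4\epsilon}{sB}\right\}=O(c),\qquad\frac b{\rho^2}=\frac{10^6\epsilon^3N^2}{s^2B^5}=O(c^3Q).
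\end{align*}
For small $c$, Proposition~\ref{prop:psi}(a) shows that $F-\frac\mu2x^2-\frac a4\|y\|^2$ is convex, that $\|\nabla^2F\|\le2a\le H$, and that $\|\nabla^3F\|\le Q$. In particular $F$ is $\mu$-strongly convex. By rotational symmetry, $\nabla_yF=hy$ with $h\in[a/2,2a]$.

By (b), $F(x,0)=\frac\mu2x^2-bx$ for $x\le B$. So the minimizer is $(B,0)$ and $\Delta(0)=\epsilon/2$. For $|x|\le B/2$ we have $\Delta(x,y)\ge\Delta(x,0)\ge\epsilon/8$.

\paragraph{Noise as a control.} At $(x,y)$ the noise has magnitude $\varsigma\in[0,\sigma]$, to be chosen below, and a uniformly random sign. It lies in the $y$ plane, perpendicular to $y$ (along a fixed axis if $y=0$). Put $u=\|y\|^2/\rho^2$. Then the pair $(x,u)$ evolves deterministically:
\begin{align}
x^+=(1-\eta\mu)x+\eta b\,f(x/\rho,u),\qquad u^+=(1-\eta h)^2u+\eta^2\varsigma^2/\rho^2 .\label{eq:control}
\end{align}
This map is continuous in $(x,u,\varsigma)$. Let $\lambda=\eta a\le1/4$. Then $1-4\lambda\le(1-\eta h)^2\le1-\lambda/2$. Also $K\lambda=\tau a\ge1000$, so $\eta^2\sigma^2/\rho^2=K\lambda^2\ge1000\lambda$. Two facts follow.
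\begin{itemize}
\item From $u\le5$, every value $u^+\in[(1-\lambda/2)u,\ u+\lambda]$ is attained by some $\varsigma$.
\item The closed set $Z_0=\{x=0,\ u\ge5\}$ is invariant under $\varsigma=\sigma$, by (c).
\end{itemize}

\paragraph{Exact cancellation.} Let $p=\lceil5/\lambda\rceil$ and $n=27p\le162/\lambda\le K$. Then $n\eta\mu\le162\mu/a\le1/2$. Start from $x=0$ and use any control. By (c) and induction, during the first $n$ steps
\begin{align}
|x|\le2n\eta b\le324b/a\le\min\{B/2,\rho\}.\label{eq:excursion}
\end{align}

We claim that $Z_0$ can be reached in $n$ steps from $(0,u_0)$ for every $u_0\le5$. Let $\mathcal U$ be the set of sequences $(u_0,\ldots,u_n)$ in $[0,5]$ with $u_n=5$ and $(1-\lambda/2)u_k\le u_{k+1}\le u_k+\lambda$. This set is convex and each of its members can be realized. The final position
\[x_n=\eta b\sum_{k<n}(1-\eta\mu)^{n-1-k}f(x_k/\rho,u_k)\]
is a continuous function on $\mathcal U$, and the weights in this sum lie in $[1/2,1]$.

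For each $u^\circ\in\{1/2,3\}$, some member of $\mathcal U$ reaches $u^\circ$ within $p$ steps, remains there, and moves to $5$ during the last $p$ steps. This is possible because $p\lambda\ge5$ and $(1-\lambda/2)^p\le1/10$. In units of $\eta b$, the first and last $p$ steps contribute at most $4p$ in absolute value. The $25p$ middle steps contribute at least $25p/6>4p$ in absolute value, positively for $u^\circ=1/2$ and negatively for $u^\circ=3$. So $x_n$ takes both signs on the connected set $\mathcal U$, and it vanishes at some member. This proves the claim.

\paragraph{The oracle.} It remains to make $\varsigma$ a function of the current point alone. Let $Z_{j+1}$ be the set of states that \eqref{eq:control} maps into $Z_j$ for some $\varsigma\in[0,\sigma]$. These sets are closed by continuity and compactness, and they increase with $j$ because $Z_0$ is invariant. Set $\varsigma=\sigma$ on $Z_0$. On $Z_{j+1}\setminus Z_j$ take the smallest $\varsigma$ that maps the state into $Z_j$, and elsewhere take $\varsigma=0$. This rule is Borel measurable and satisfies Assumption~\ref{asm:noise}.

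Every state with $x=0$ lies in $Z_n$. A machine started there enters $Z_0$ within $n\le K$ steps and stays in it, so it ends the round with $x=0$. By \eqref{eq:excursion}, $|x|\le B/2$ throughout. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:outer}}

For small step sizes we adapt the quadratic of \citet{nesterov}, choosing the objective so that the pseudo-gradient map is tridiagonal.

\begin{lemma}\label{lem:chain}
Let $h_0=\min\{H,1/(2\tau)\}$. There is a noiseless quadratic problem on which every zero-respecting outer optimizer has error $\gtrsim h_0B^2/R^2$.
\end{lemma}
\begin{proof}
Let $d=2R$ and define $0\preceq W\preceq I$ by $z^\top Wz=\frac14[z_1^2+\sum_{i<d}(z_i-z_{i+1})^2+z_d^2]$. Let $\theta_i^*=\frac B{\sqrt d}(1-\frac i{d+1})$. Then $\|\theta^*\|\le B$, and $W\theta^*$ is supported on the first coordinate.

The polynomial $\pi(h)=\frac hK\sum_{k<K}(1-\eta h)^k$ has derivative $(1-\eta h)^{K-1}$. On $[0,h_0]$ it is strictly increasing and satisfies $h/2\le\pi(h)\le h$. Hence $A=\pi^{-1}(h_0W/2)$ is well defined, and $h_0W/2\preceq A\preceq h_0I$. Take $F(\theta)=\frac12(\theta-\theta^*)^\top A(\theta-\theta^*)$. The pseudo-gradient is
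\[g_r=\pi(A)(\theta_r-\theta^*)=\frac{h_0}2W(\theta_r-\theta^*).\]
By induction, $\theta_r$ is supported on the first $r-1$ coordinates. So $z=\theta_R-\theta^*$ satisfies
\[z^\top Wz\ge\frac{(R+1)B^2}{4d(d+1)^2}\ge\frac{B^2}{72R^2}.\]
Finally $\hat\theta-\theta^*=Pz$, where $P$ is a convex combination of the matrices $(I-\eta A)^k$ with $k\le K$. It commutes with $A$ and its eigenvalues are at least $1/2$. Thus $\Delta(\hat\theta)\ge\frac18z^\top Az\ge\frac{h_0}{16}z^\top Wz$.
\end{proof}

Since $h_0\ge H/(4K)$, Lemma~\ref{lem:chain} gives the term $HB^2/(KR^2)$, and Lemma~\ref{lem:stat} gives $\sS$. For the last term let $\epsilon=c\min\{HB^2/R^2,\ sB/R,\ \sD(R^2)\}$ and $\mu=\epsilon/B^2$. If $\tau<1/(\mu R^2)$, then $h_0\ge\mu R^2/2$, and Lemma~\ref{lem:chain} gives error $\gtrsim\epsilon$. Otherwise apply Lemma~\ref{lem:hide} with $N=R^2$. By induction, every broadcast point and every pseudo-gradient has $x$ coordinate zero. The output therefore has $|x|\le B/2$ and error at least $\epsilon/8$.

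The bounds in Theorem~\ref{thm:outer} agree whenever $\min\{HB^2/R^2,\sD(R^2)\}\le sB/R$, which is equivalent to $\min\{H,QB\}B\le sR$. \qed

\end{document}
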